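# The Deterministic Query Complexity of Approximate Maximum Entropy in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altun and Smola observed that $O(\sqrt m)$ greedy steps fit an approximate maximum entropy model to the statistical precision $1/\sqrt m$ of a sample of size $m$. We determine how far this count can be lowered. We assume bounded features whose empirical means concentrate at rate $1/\sqrt m$, parameters in a fixed ball, and deterministic methods that are charged only for applying the expectation operator and its adjoint. The worst case number of steps is $\Theta(\sqrt m/\log m)$ if and only if the feature space has no finite cotype. Cotype $r$ lowers it to $O(m^{r/(2r+4)})$, and for each $r>2$ this order is attained by some space of cotype $r$. In every infinite dimensional UMD space, Hilbert spaces included, the number is $\Theta(m^{1/6})$. No infinite dimensional space allows fewer.

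## 1 Introduction

Maximum entropy estimation with relaxed moment constraints is dual to penalized maximum likelihood. Altun and Smola [1] established this for constraints measured in an arbitrary Banach space $\mathcal B$. They also connected statistics to computation. If empirical means are accurate to $1/\sqrt m$, there is little reason to optimize further, and the greedy method of Zhang [21] reaches this precision in $O(\sqrt m)$ steps [1, Corollary 21].

That count is the same for all $\mathcal B$, and concentration enters it only as a stopping rule. We show that concentration also makes the optimization problem easier, by an amount that depends on the geometry of $\mathcal B$. We treat the Kullback-Leibler divergence, with bounded features that concentrate at rate $1/\sqrt m$ and parameters in a fixed ball. For deterministic methods, the worst case number of applications of the expectation operator and its adjoint behaves as follows.

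- If $\mathcal B$ has no finite cotype, as is the case for $\ell_\infty$, the count $\sqrt m$ can be improved by a factor of order $\log m$ and no more.
- In every other space the exponent $1/2$ can be lowered. Each exponent in $(1/4,1/2)$ is the exact one for some space.
- In infinite dimensional UMD spaces the exact order is $m^{1/6}$. This covers kernel exponential families, where accelerated gradient descent guarantees $m^{1/4}$.

The lower bounds come from a chain of features of which each query uncovers one link. The upper bounds come from one algorithm, which orthogonalizes its queries. Concentration of empirical means bounds a Gaussian sum of the answers it receives, and the geometry of $\mathcal B$ turns this bound into a rate. We count operator applications only and make no claim about arithmetic cost.

**Related work** Greedy and Frank-Wolfe methods have error $O(1/k)$ after $k$ steps, which is optimal among methods that add one atom per step [9, 21]. Acceleration gives $O(1/k^2)$ in Hilbert spaces and, with a logarithm of the dimension, on $\ell_1$ balls [18]. Guzmán and Nemirovski [7] prove lower bounds for general smooth convex functions on $\ell_p$ balls. Their functions are not log-partition functions and are subject to no concentration condition.

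The closest results concern bilinear and quadratic problems. For matrix games over a simplex and a Euclidean ball, accuracy $\alpha$ takes $\alpha^{-2/3}$ matrix-vector products up to logarithms. The lower bound is due to Kornowski and Shamir [12] and the upper bound to Karmarkar, O'Carroll and Sidford [11]; see [20] for randomized lower bounds. For squared distances this corresponds to the rate $k^{-3}$. A cube root also appears for Euclidean quadratics of bounded trace [16]. We obtain the rate $k^{-3}$ for the maximum entropy objective in all UMD spaces, without logarithmic loss. The characterization by cotype and the intermediate exponents have, to our knowledge, no earlier counterpart.

Several tools are borrowed. The chain is modeled on the classical worst case quadratic [18]. The algorithm is a level method [15], run inside a trust region on which the Hessian is stable, as in [10]. Its UMD version adapts the use of Burkholder functions [4] in online learning by Foster, Rakhlin and Sridharan [6]. A different link between bundle methods and online learning appears in [3].

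## 2 Problem Setting

Let $\mathcal B$ be a real Banach space, $(\mathcal T,q)$ a probability space, and $\psi:\mathcal T\to\mathcal B$ a strongly measurable feature map with $\|\psi(t)\|\le1$. The expectation operator and its adjoint are
$$Ax=\int x\psi\,dq\quad(x\in L_1(q)),\qquad A^*\phi=\langle\phi,\psi(\cdot)\rangle\quad(\phi\in\mathcal B^*).$$
Write $\Lambda(\phi)=\log\int e^{A^*\phi}dq$, and let $p_\phi=e^{A^*\phi-\Lambda(\phi)}$ be the corresponding density with respect to $q$.

**Problem 1 (Dual of approximate maximum entropy).** *Given $b\in\mathcal B$ with $\|b\|\le1$, $\epsilon\ge0$ and $R\ge1$, minimize*
$$L(\phi)=\Lambda(\phi)-\langle\phi,b\rangle+\epsilon\|\phi\|\quad\text{over}\quad K=\{\phi\in\mathcal B^*:\|\phi\|\le R\}.$$
*We assume that a number $W>0$ is given such that, for every $m$ and for independent $t_1,\dots,t_m$ drawn from any $p_\phi$ with $\phi\in K$,*
$$\mathbf E\Big\|\frac1m\sum_{i=1}^m\psi(t_i)-\mathbf E\psi(t_1)\Big\|\le\frac W{\sqrt m}.\tag{1}$$
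*The error of $\phi\in K$ is $L(\phi)-\inf_KL$.*

Condition (1) is the concentration behind the choice $\epsilon\propto1/\sqrt m$ in [1, Section 4.1]. It holds for every $\psi$ with $W=1$ in a Hilbert space, and with $W=\sqrt{2\log 2d}$ in $\ell_\infty^d$.

**Definition 2 (Steps).** *A method knows all data of Problem 1 except $\psi$. In one step it chooses $x\in L_1(q)$ and $\phi\in\mathcal B^*$ and receives $Ax$ and $A^*\phi$. Other computation is free. We denote by $Q_{\mathcal B}(m)$ the least number of steps with which a deterministic method attains error at most $1/\sqrt m$ on every instance with $R=W=1$ and $\epsilon=1/\sqrt m$.*

Two steps give $L(\phi)$ and the gradient $Ap_\phi$ of $\Lambda$. Thus the model includes gradient methods, and greedy methods that select their atom from the gradient.

Throughout, $\sigma_j$ are independent uniform signs, $g_j$ are independent standard Gaussians, and $|\cdot|_r$ is the $\ell_r$ norm.

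**Definition 3 (Cotype and UMD [8]).** *The space $\mathcal B$ has cotype $r\in[2,\infty)$ with constant $C_r$ if*
$$\Big(\sum_j\|w_j\|^r\Big)^{1/r}\le C_r\Big(\mathbf E\Big\|\sum_j\sigma_jw_j\Big\|^2\Big)^{1/2}$$
*for all finite sequences in $\mathcal B$. It is UMD with constant $\beta$ if $\mathbf E\|\sum_js_jZ_j\|^2\le\beta^2\,\mathbf E\|\sum_jZ_j\|^2$ for all finite square integrable martingale difference sequences $(Z_j)$ in $\mathcal B$ and all fixed signs $s_j$.*

Hilbert spaces, $L_p$ spaces and Schatten classes with $1<p<\infty$ are UMD. Our main result is the following.

**Theorem 4.** *As $m\to\infty$, with constants that may depend on $\mathcal B$ and $r$:*

a) *$Q_{\mathcal B}(m)=O(\sqrt m/\log m)$ for every $\mathcal B$. Moreover $Q_{\mathcal B}(m)=\Theta(\sqrt m/\log m)$ if and only if $\mathcal B$ has no finite cotype.*

b) *$Q_{\mathcal B}(m)=O(m^{r/(2r+4)})$ if $\mathcal B$ has cotype $r$. For each $r\in(2,\infty)$ some space of cotype $r$ has $Q_{\mathcal B}(m)=\Theta(m^{r/(2r+4)})$.*

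c) *$Q_{\mathcal B}(m)=\Omega(m^{1/6})$ if $\mathcal B$ is infinite dimensional, and $Q_{\mathcal B}(m)=O(m^{1/6})$ if $\mathcal B$ is UMD.*

## 3 Lower Bounds

In this section we fix a number of steps $k$ and put $n=2k+2$.

### 3.1 A chain of features

We first reduce the lower bound to a geometric task. A *chain rule* specifies a vector $y_0\in\mathcal B$. It is then shown closed subspaces $V_1\supseteq\dots\supseteq V_{n-1}$ of codimension at most $n$, one at a time, and responds to each with a vector $y_j\in V_j$. We set $y_n=0$ and $d_j=y_{j-1}-y_j$ for $1\le j\le n$.

**Lemma 5.** *Let $0<\xi\le1/2$. Suppose that some chain rule always ensures the following.*

(i) *Some $\phi^\circ$ with $\|\phi^\circ\|\le1$ satisfies $\langle\phi^\circ,d_j\rangle=\xi$ for all $j$.*

(ii) *The feature map $\alpha\mapsto\sum_j\alpha_jd_j$ sends $[-1,1]^n$ into the unit ball, and satisfies (1) with $W=1$ under every distribution on $[-1,1]^n$.*

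*Then, for each $\epsilon\ge0$, every deterministic $k$-step method has error at least $n\xi^2/8-\epsilon$ on some instance with $R=W=1$.*

**Proof** Let $q$ be Lebesgue measure on $\mathcal T=[0,1]$, and let $b=y_0\tanh\xi$. Since $y_0=\sum_jd_j$, we have $\|b\|\le1$. We build $\psi(t)=\sum_{j=1}^n\sigma_j(t)d_j$ while the method runs.

Denote the queries by $(x_i,\phi_i)$. Regard the output as a further query $(0,\phi_{k+1})$, and let all later queries be zero. On receiving query $i$ we make two choices.

First, for $i<n$, the chain rule picks $y_i$ in $V_i=\bigcap_{l\le i}\ker\phi_l$.

Second, we pick $\sigma_i:\mathcal T\to\{\pm1\}$ orthogonal to $x_1,\dots,x_i$ and to the indicator of every atom of the partition generated by $\sigma_1,\dots,\sigma_{i-1}$. This is possible by Lyapunov's convexity theorem, which gives a set that bisects finitely many nonatomic signed measures at once.

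For $j>i$ we have $\int\sigma_jx_i\,dq=0$ and $\langle\phi_i,d_j\rangle=0$. Hence
$$Ax_i=\sum_{j\le i}d_j\int\sigma_jx_i\,dq,\qquad A^*\phi_i=\sum_{j\le i}\sigma_j\langle\phi_i,d_j\rangle .$$
These answers involve only objects already chosen, so they can be given at once and agree with the final $\psi$. By (ii), the instance is admissible.

The $\sigma_j$ are independent uniform signs under $q$. Therefore
$$L(\phi)=\sum_{j=1}^nf(\langle\phi,d_j\rangle)+\epsilon\|\phi\|,\qquad f(z)=\log\cosh z-z\tanh\xi .$$
The function $f$ is minimized at $\xi$, and $f(0)-f(\xi)=\int_0^\xi z\cosh^{-2}z\,dz\ge\xi^2/4$. The output annihilates the $n/2$ vectors $d_{k+2},\dots,d_n$, so its value is at least $nf(\xi)+n\xi^2/8$. By (i), $L(\phi^\circ)\le nf(\xi)+\epsilon$. ■

In these instances $b=Ap_{\phi^\circ}$, so the moment constraints are feasible even for $\epsilon=0$. Every $\phi$ outside the unit ball has $L(\phi)\ge L(\phi^\circ)$, so restricting to the ball loses nothing. If $b$ must be an empirical mean, set $\psi(0)=b$ and let the sample consist of $m$ copies of the point $0$.

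### 3.2 Euclidean chains

**Theorem 6.** *If $\mathcal B$ is infinite dimensional, every deterministic $k$-step method has error at least $1/(128n^3)-\epsilon$ on some instance with $R=W=1$.*

**Proof** By Dvoretzky's theorem [14], $\mathcal B$ has a subspace $E$ of dimension $2n$ carrying a Euclidean norm with $\|x\|\le|x|\le2\|x\|$. Choose $y_0\in E$ and $y_j\in E\cap V_j$ mutually orthogonal, each of Euclidean length $1/(2\sqrt n)$. This is possible because each choice is subject to at most $2n-1$ linear conditions.

For $\alpha\in[-1,1]^n$, the vector
$$\sum_j\alpha_jd_j=\alpha_1y_0+\sum_{j=1}^{n-1}(\alpha_{j+1}-\alpha_j)y_j$$
has Euclidean length at most $1$. The variance bound for Euclidean means then gives (ii).

The functional on the span of the $y_j$ defined by $y_j\mapsto(n-j)\xi$ has Euclidean norm at most $2n^2\xi$. By Hahn-Banach it extends to $\phi^\circ\in\mathcal B^*$ with $\|\phi^\circ\|\le4n^2\xi$. Thus (i) holds with $\xi=1/(4n^2)$, and Lemma 5 applies. ■

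### 3.3 Chains of nested intervals

Orthogonality forces $\xi$ to be small. We obtain a larger value by using indicators of nested intervals, on all of which a single point evaluation is large.

**Theorem 7.** *Let $2<r\le\infty$ and $\gamma\ge1$. Suppose that for every $N$ there is a linear map $J:\mathbb R^N\to\mathcal B$ with*
$$\|Jx\|\ge|x|_\infty\quad\text{and}\quad\Big\|J\sum_i\alpha_i1_{E_i}\Big\|\le\gamma|\alpha|_r\tag{2}$$
*for all $x$, all $\alpha$ and all disjoint intervals $E_i\subseteq\{1,\dots,N\}$. Put $\omega=2\sqrt r\,n^{1/r}$ if $r<\infty$, and $\omega=\sqrt{2\log2n}$ if $r=\infty$. Then every deterministic $k$-step method has error at least $1/(128\gamma^2\omega^2n)-\epsilon$ on some instance with $R=W=1$.*

**Proof** Choose an integer $\Gamma$ such that, in every normed space of dimension at most $n$, the ball of radius $\gamma$ can be covered by $\Gamma$ sets of diameter at most $1/(8n)$. The volume bound shows that $\Gamma=\lceil(1+32\gamma n)^n\rceil$ will do. Put
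$$N=(2\Gamma)^n,\qquad s=\frac1{2\gamma\omega},\qquad I_0=\{1,\dots,N\},\qquad y_0=sJ1_{I_0}.$$

We construct integer intervals $I_0\supsetneq I_1\supsetneq\dots\supsetneq I_{n-1}$ with $|I_j|\ge(2\Gamma)^{n-j}$. Suppose that $I_{j-1}=(a,a']$ and $V_j$ are given. The images in $\mathcal B/V_j$ of the vectors $J1_{(a,c]}$, $c\in I_{j-1}$, lie in the ball of radius $\gamma$. One of the covering sets therefore contains these images for at least $2(2\Gamma)^{n-j}$ indices. Let $c$ and $c'$ be the smallest and largest of them, and put $I_j=(c,c']$.

This interval has the required length and omits $c$. Moreover $J1_{I_j}$ is within distance $1/(8n)$ of $V_j$. So we can choose
$$y_j=s(J1_{I_j}-e_j)\in V_j\quad\text{with}\quad\|e_j\|\le\frac1{4n}.$$

With $I_n=\emptyset$ and $e_0=e_n=0$ we have $d_j=s(J1_{I_{j-1}\setminus I_j}-e_{j-1}+e_j)$. The sets $I_{j-1}\setminus I_j$ are nonempty and disjoint, and each consists of at most two intervals. Also $\|\sum_j\alpha_j(e_j-e_{j-1})\|\le|\alpha|_\infty/2$. Hence (2) gives
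$$\frac s2|\alpha|_\infty\le\Big\|\sum_j\alpha_jd_j\Big\|\le s\Big(\sqrt2\,\gamma+\frac12\Big)|\alpha|_r\le\frac{|\alpha|_r}\omega.\tag{3}$$

Take $\xi=s/(2n)$. By the left inequality in (3), the functional $\sum_j\alpha_jd_j\mapsto\xi\sum_j\alpha_j$ is well defined and has norm at most $1$. Hahn-Banach gives (i).

For (ii), note first that $|\alpha|_r\le\omega$ on $[-1,1]^n$. Let $\bar\alpha$ be the mean of $m$ independent draws from any distribution on this cube. By Hoeffding's lemma, each coordinate $X_j$ of $X=\sqrt m(\bar\alpha-\mathbf E\bar\alpha)$ satisfies $\mathbf Ee^{\lambda X_j}\le e^{\lambda^2/2}$. This implies $\mathbf E|X|_\infty\le\sqrt{2\log2n}$, and $\mathbf E|X_j|^r\le(2\sqrt r)^r$ for finite $r$. In both cases $\mathbf E|X|_r\le\omega$, and (3) gives (ii).

Finally $n\xi^2/8=1/(128\gamma^2\omega^2n)$, so Lemma 5 proves the claim. ■

**Example 8 (No finite cotype).** By the theorem of Maurey and Pisier [17], a space without finite cotype contains a $2$-isomorphic copy of every $\ell_\infty^N$. Thus (2) holds with $r=\infty$ and $\gamma=2$, and the error is at least $1/(1024\,n\log2n)-\epsilon$.

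**Example 9 (Cotype $r$).** Let $v_1$ be the space of sequences with norm $|x_1|+\sum_i|x_{i+1}-x_i|$. For $2<r<\infty$, consider the real interpolation space $\mathcal B_r=(v_1,\ell_\infty)_{1-1/r,\,r}$. Pisier and Xu [19] proved that $\mathcal B_r$ has cotype $r$.

The map $\alpha\mapsto\sum_i\alpha_i1_{E_i}$ has norm at most $2$ from $\ell_1$ to $v_1$, and at most $1$ from $\ell_\infty$ to $\ell_\infty$. Since $(\ell_1,\ell_\infty)_{1-1/r,\,r}=\ell_r$ [2], it is bounded from $\ell_r$ to $\mathcal B_r$, uniformly in the intervals. Also $\mathcal B_r$ embeds continuously in $\ell_\infty$. So a fixed multiple of the inclusion $\mathbb R^N\subset\mathcal B_r$ satisfies (2), and the error is at least $c_rn^{-1-2/r}-\epsilon$ for some $c_r>0$.

## 4 Concentration and Regret

### 4.1 Images of orthonormal systems

The following lemma is the only place where the upper bounds use (1).

**Lemma 10.** *Let $p=p_\phi$ with $\phi\in K$. Let $u_1,\dots,u_k$ be orthonormal functions of mean zero in $L_2(p)$, and put $w_j=A(pu_j)$. Then:*

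a) *$\mathbf E\|\sum_jg_jw_j\|\le W$.*

b) *$\mathbf E\|\sum_j\sigma_jw_j\|^2\le4W^2$.*

c) *At least $k/2$ of the $w_j$ have norm at most $CW/\sqrt{\log(k+1)}$, where $C$ is an absolute constant.*

**Proof** Draw $t_1,\dots,t_m$ from $p$ and put $S_m=m^{-1/2}\sum_i(\psi(t_i)-Ap)$. Fix a finite subset $F$ of the unit ball of $\mathcal B^*$. By the central limit theorem, the variables $\langle h,S_m\rangle$ for $h\in F$, together with the variables $m^{-1/2}\sum_iu_j(t_i)$, converge in law to jointly Gaussian variables $G_h$ and $g_j$. The $g_j$ are independent and standard, and $\mathbf E[G_hg_j]=\langle h,w_j\rangle$. Thus $\mathbf E[G_h\mid g]=\langle h,\sum_jg_jw_j\rangle$. The inequalities of Jensen and Fatou give
$$\mathbf E\max_{h\in F}\Big|\Big\langle h,\sum_jg_jw_j\Big\rangle\Big|\le\mathbf E\max_{h\in F}|G_h|\le\liminf_m\mathbf E\|S_m\|\le W.$$
Letting $F$ increase to a countable set that norms the span of the $w_j$ proves a).

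Conditioning on the signs of the $g_j$ gives $\mathbf E\|\sum_j\sigma_jw_j\|\le\sqrt{\pi/2}\,W$. The $L_2$ norm of a Rademacher sum is at most $\sqrt2$ times its $L_1$ norm [13]. This proves b).

Lévy's inequality [14, Proposition 2.3] and a) give $\mathbf E\max_j|g_j|\|w_j\|\le2W$. If $\tau$ is the $\lceil k/2\rceil$-th largest of the norms $\|w_j\|$, it follows that $\tau\,\mathbf E\max_{j\le\lceil k/2\rceil}|g_j|\le2W$. This expected maximum is at least a constant times $\sqrt{\log(k+1)}$, which proves c). ■

### 4.2 Regret on shrinking sets

In UMD spaces, regret can be bounded by the Rademacher sum of the observed sequence [6]. We need a version in which the learner must play inside a set that shrinks over time.

**Lemma 11.** *Let $\mathcal B$ be UMD with constant $\beta$, and let $\eta>0$. In round $j$ a learner is shown a nonempty weak\* compact convex set $D_j$, chooses $h_j\in D_j$, and is then shown $w_j\in\mathcal B$. Assume that $D_1\supseteq D_2\supseteq\cdots$ lie in the unit ball of $\mathcal B^*$. There is a deterministic strategy such that, for all $k$ and all $h\in D_k$,*
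$$\sum_{j=1}^k\langle h_j-h,w_j\rangle\le\frac1{4\eta}+\eta\beta^2\,\mathbf E\Big\|\sum_{j=1}^k\sigma_jw_j\Big\|^2.$$

**Proof** Write $S_D(x)=\max_{h\in D}\langle h,x\rangle$. Following Burkholder's method [4], define
$$U_D(x,y)=\sup\mathbf E\Big[S_D\Big(x+\sum_iZ_i\Big)-\eta\beta^2\Big\|y+\sum_is_iZ_i\Big\|^2\Big].$$
The supremum runs over fixed signs $s_i$ and finite martingale difference sequences that take finitely many values and have $\mathbf EZ_1=0$.

If $\nu$ denotes the $L_2$ norm of $y+\sum_is_iZ_i$, the UMD inequality bounds the expectation by $\|x\|+\beta(\|y\|+\nu)-\eta\beta^2\nu^2$. Together with the zero martingale, this gives
$$S_D(x)-\eta\beta^2\|y\|^2\le U_D(x,y)\le\|x\|+\beta\|y\|+\frac1{4\eta}.\tag{4}$$
From $S_D$, the function $U_D$ inherits monotonicity in $D$, convexity in $x$, and the inequality
$$U_D(x+z,y)\le U_D(x,y)+S_D(z).\tag{5}$$

For either sign, $z\mapsto U_D(x+z,y\pm z)$ is concave. To see this, let $z=\lambda z_1+(1-\lambda)z_2$. Start a martingale with the difference $z_1-z$ or $z_2-z$, with probabilities $\lambda$ and $1-\lambda$, and give it the sign in question. Continue with a nearly optimal martingale for the point reached. By inserting zero differences, both continuations can be given the same alternating signs.

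Concavity for both signs, followed by convexity in $x$, yields
$$U_D(x,y)\ge\frac14\sum_{s,s'=\pm1}U_D(x+sz,y+s'z)\ge\frac12\sum_{s'=\pm1}U_D(x,y+s'z).\tag{6}$$

Now put $X_j=-\sum_{i\le j}w_i$ and $Y_j=-\sum_{i\le j}\sigma_iw_i$. In round $j$ the learner knows the function
$$F_j(z)=\mathbf E\,U_{D_j}(X_{j-1}+z,\,Y_{j-1}+\sigma_jz).$$
It is concave, and (5) and (6) give $F_j(z)-F_j(0)\le S_{D_j}(z)$. By the Hahn-Banach sandwich theorem there is a linear functional $h_j$ with
$$F_j(z)-F_j(0)\le\langle h_j,z\rangle\le S_{D_j}(z)\quad\text{for all }z\in\mathcal B.$$
The right inequality implies $h_j\in D_j$, and the learner plays this point. The left inequality at $z=-w_j$ reads
$$\langle h_j,w_j\rangle\le\mathbf EU_{D_j}(X_{j-1},Y_{j-1})-\mathbf EU_{D_j}(X_j,Y_j).$$
Since $U_{D_{j+1}}\le U_{D_j}$, summation gives $\sum_j\langle h_j,w_j\rangle\le U_{D_1}(0,0)-\mathbf EU_{D_k}(X_k,Y_k)$. Apply (4) to both terms and use $S_{D_k}(X_k)\ge\langle h,X_k\rangle$. ■

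In a Hilbert space, projected online gradient descent with step size $2\eta$ achieves the same bound.

## 5 Optimization Algorithm and Matching Rates

### 5.1 One descent step

Fix $\phi_0\in K$ and put $p=p_{\phi_0}$, $\theta=1/(8R)$ and $D=\theta(K-\phi_0)$. The set $D$ is convex and weak\* compact. It contains $0$, lies in the ball of radius $1/4$, and satisfies $\phi_0+D\subseteq K$. Define
$$Mh=A^*h-\langle h,Ap\rangle,\qquad v(h)=\|Mh\|_{L_2(p)}^2,$$
$$\ell(h)=\langle h,Ap-b\rangle+\epsilon\|\phi_0+h\|-\epsilon\|\phi_0\|.$$
The function $\ell$ is convex and weak\* lower semicontinuous, with $\ell(0)=0$. Both $p$ and $\ell$ are known after two steps.

For $h\in D$ and $0\le s\le1$, the ratio $p_{\phi_0+sh}/p$ lies in $[e^{-1/2},e^{1/2}]\subset[1/2,2]$. The second derivative of $s\mapsto\Lambda(\phi_0+sh)$ is the variance of $A^*h$ under $p_{\phi_0+sh}$, so it lies between $v(h)/2$ and $2v(h)$. Taylor's formula gives
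$$\ell(h)+\tfrac14v(h)\le L(\phi_0+h)-L(\phi_0)\le\ell(h)+v(h).\tag{7}$$

Algorithm 1 seeks a point where the right side of (7) is negative. Orthogonality refers to $L_2(p)$.

---

**Algorithm 1** Level method with orthogonal queries

1. **input:** center $\phi_0$, level $a>0$, number of iterations $k$.
2. **for** $j=1,\dots,k$ **do**
   - Let $D_j=\{h\in D:\ \ell(h)+2\sum_{i<j}\langle h,w_i\rangle^2\le-a\}$. If $D_j$ is empty, return $0$.
   - Choose $h_j\in D_j$ and query $A^*h_j$.
   - Write the component of $Mh_j$ orthogonal to $u_1,\dots,u_{j-1}$ as $\rho_ju_j$, with $\rho_j>0$ and $u_j$ a unit vector. If this component vanishes, return $h_j$.
   - Query $w_j=A(pu_j)$.
3. **return** $\bar h=\sum_j\lambda_jh_j$, where $\lambda_j=\rho_j^{-2}/\sum_i\rho_i^{-2}$.

---

Each iteration takes two steps. We treat three cases at once by setting
$$G(z)=\begin{cases}z/\log(e+z)&\text{for arbitrary }\mathcal B,\\ (C_r^2z)^{r/(r+2)}&\text{if }\mathcal B\text{ has cotype }r,\\ (\beta^2z)^{1/3}&\text{if }\mathcal B\text{ is UMD.}\end{cases}\tag{8}$$
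In the first two cases the choice of $h_j$ is arbitrary. In the third we choose it by Lemma 11 with $\eta=1/(4\beta W)$.

**Lemma 12.** *Suppose that some $h^*\in D$ satisfies $\ell(h^*)+2v(h^*)\le-a$ and $v(h^*)\le a$. If $k\ge C_0(1+G(W^2/a))$, where $C_0$ is an absolute constant, then the output $h$ of Algorithm 1 satisfies $L(\phi_0+h)\le L(\phi_0)-a/2$.*

**Proof** The $u_j$ are orthonormal and have mean zero, so $\langle Mh,u_j\rangle_{L_2(p)}=\langle h,w_j\rangle$ for all $h$. Let $P_j$ be the projection onto the span of $u_1,\dots,u_j$. Then
$$\|P_{j-1}Mh\|^2=\sum_{i<j}\langle h,w_i\rangle^2\le v(h),\qquad\rho_j=\langle h_j,w_j\rangle\le\|w_j\|.$$
In particular $h^*\in D_j$ for all $j$, so no $D_j$ is empty. If the algorithm returns $h_j$ early, then $\ell(h_j)+2v(h_j)\le-a$, and (7) proves the claim.

Otherwise $M\bar h=\sum_j\lambda_jP_{j-1}Mh_j+\sum_j\lambda_j\rho_ju_j$. The second sum has squared norm $\zeta=(\sum_j\rho_j^{-2})^{-1}$. By convexity and the definition of $D_j$,
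$$\ell(\bar h)+v(\bar h)\le\sum_j\lambda_j\big(\ell(h_j)+2\|P_{j-1}Mh_j\|^2\big)+2\zeta\le-a+2\zeta.$$
In view of (7), it remains to show $\zeta\le a/4$. Jensen's inequality gives $\zeta\le k^{-3}(\sum_j\rho_j)^2$.

For arbitrary $\mathcal B$, Lemma 10 c) and the definition of $\zeta$ give
$$\zeta\le\frac{2C^2W^2}{k\log(k+1)}.$$

For cotype $r$, Hölder's inequality and Lemma 10 b) give $\sum_j\rho_j\le2C_rWk^{1-1/r}$. Hence
$$\zeta\le4C_r^2W^2k^{-1-2/r}.$$

In the UMD case, Lemma 11, Lemma 10 b) and Bessel's inequality give
$$\sum_j\rho_j\le2\beta W+\sum_j\langle h^*,w_j\rangle\le2\beta W+\sqrt{ka}.$$
Hence $\zeta\le8\beta^2W^2k^{-3}+2ak^{-2}$.

In each case the assumed bound on $k$ gives $\zeta\le a/4$ once $C_0$ is large enough. ■

### 5.2 Global convergence

**Theorem 13.** *Let $0<\delta\le1$, and let $G$ be any case of (8) that applies to $\mathcal B$. A deterministic method solves Problem 1 to error $\delta$ in*
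$$O\big(R\,G(RW^2/\delta)+R\log(2R/\delta)\big)$$
*steps. The implied constant is absolute.*

**Proof** Suppose that the current point has error at most $\Delta$. We show how to halve this bound. Put $a=\theta\Delta/16=\Delta/(128R)$. Run Algorithm 1 with the smallest $k$ allowed by Lemma 12, and replace $\phi_0$ by $\phi_0+h$ if this lowers $L$. Do this $\lceil128R\rceil$ times.

Consider a run in which $\phi_0$ has error greater than $\Delta/2$. Choose $\phi'\in K$ with $L(\phi')\le L(\phi_0)-\Delta/2$, and put $h'=\theta(\phi'-\phi_0)$. Convexity of $L$ and (7) give $\ell(h')+v(h')/4\le-8a$. For $h''=h'/8$ it follows that
$$\ell(h'')+2v(h'')\le\tfrac18\big(\ell(h')+\tfrac14v(h')\big)\le-a.$$
If $v(h'')\le a$, take $h^*=h''$. Otherwise take $h^*=\lambda h''$ with $\lambda=\sqrt{a/v(h'')}<1$. Then $v(h^*)=a$ and
$$\ell(h^*)+2v(h^*)\le-\lambda a-2\lambda(1-\lambda)v(h'')=-\lambda a-\frac{2(1-\lambda)a}\lambda\le-a.$$
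So Lemma 12 applies, and the run lowers $L$ by at least $a/2=\Delta/(256R)$. After $\lceil128R\rceil$ runs the error is therefore at most $\Delta/2$.

We start at $\phi_0=0$, where $\Delta=2R$ is valid because $L(0)=0$ and $L\ge-2R$ on $K$. We stop after $\lceil\log_2(2R/\delta)\rceil$ halvings. The halving that starts from $\Delta$ costs $O(R+R\,G(128RW^2/\Delta))$ steps. Each function in (8) is increasing and satisfies $G(z/2)\le0.9\,G(z)$ and $G(128z)\le128\,G(z)$. Summing the geometric series proves the theorem. ■

**Proof of Theorem 4** The upper bounds follow from Theorem 13 with $R=W=1$ and $\delta=1/\sqrt m$.

For the lower bounds, suppose that $k$ steps suffice when $\epsilon=\delta=1/\sqrt m$, and put $n=2k+2$. Example 8 gives $n\log2n=\Omega(\sqrt m)$ when $\mathcal B$ has no finite cotype. Example 9 gives $n^{1+2/r}=\Omega(\sqrt m)$ in $\mathcal B_r$. Theorem 6 gives $n^3=\Omega(\sqrt m)$ in every infinite dimensional space.

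The remaining implication in a) follows from b), since $r/(2r+4)<1/2$. ■

For the two main examples of [1], no separate concentration assumption is needed.

**Corollary 14.** *Fix $R$, and let $\|\psi(t)\|\le1$. If $\mathcal B$ is a reproducing kernel Hilbert space, error $1/\sqrt m$ is attained in $O(m^{1/6})$ steps. For the problem of Dudík, Phillips and Schapire [5] with $d\ge2$ features, where $\mathcal B=\ell_\infty^d$, it is attained in $O(m^{1/6}\log d)$ steps.*

**Proof** Apply Theorem 13. In a Hilbert space $\beta=W=1$. In $\ell_\infty^d$ we have $\beta=O(\log d)$ [6] and $W=\sqrt{2\log2d}$. ■

## 6 Conclusion

For the Kullback-Leibler divergence under the assumptions of Problem 1, deterministic methods can improve on the exponent $1/2$ of [1] exactly when the feature space has finite cotype. They reach the exponent $1/6$ in UMD spaces, and this is the limit in infinite dimensions.

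Three questions remain. We have not found the exponent of every individual space of finite cotype outside the UMD class. The lower bounds do not cover randomized methods. Finally, the strategy of Lemma 11 is defined through a supremum over martingales, so an efficient implementation in a given space requires an explicit substitute.
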